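# SIMILARITY AND REDUNDANCY: A SHARP DEPTH LAW FOR UNIFORMLY SIMILAR RESIDUAL BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much computation a block of residual layers can perform while its representations stay nearly identical. We assume that the layers are polynomial or analytic and that, for every input in a unit ball, all representations in the block lie within $\delta$ of one another. Let $L=\log_2(1/\delta)$. For blocks of $k$ quadratic layers and $\delta\to0$, we find the worst-case number of quadratic layers, of unrestricted width, needed to reproduce the block to error $\delta/(80L)$ on the half-size ball. It is exactly $\lceil\alpha\rceil$ when $k=\delta^{-\alpha}$ and $\alpha$ is not an integer. It remains below $L$ until $k=2^{(1/2+o(1))L^2}$, and then becomes superpolynomial in $1/\delta$. Analytic layers have the same threshold. Below it, the block is approximately linear in a polynomial kernel space whose degree does not depend on the dimension. For analytic layers and $k$ polynomial in $1/\delta$, we also give a training-free rewiring to constant depth. When $\delta$ is polynomially small in the dimension, its hypothesis can be tested on randomly perturbed inputs. The depth bounds fail if similarity holds only on a lower-dimensional data set, or only between adjacent layers and between the ends of the block.

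## 1 INTRODUCTION

Removing layers is a direct way to reduce the cost of a large language model. Many layer pruning methods decide what to remove by comparing hidden representations (Men et al., 2024; Gromov et al., 2025). They rely on the expectation that layers with similar representations do little work together.

Kernelized Dynamics Pruning (KDP; Anonymous, n.d.) turns this expectation into a dynamical hypothesis. Its authors read a high-similarity region as a slow manifold of the forward pass. They ask whether similarity amounts to redundancy, and replace the block by a linear map in a kernel space followed by a decoder. Their error bound, however, starts from a given one-step fitting error, and their existence lemma rests on kernel universality. Neither has similarity among its assumptions. Recent experiments also find similarity to be an incomplete guide to safe removal (Kim & Lim, 2026). The underlying question therefore remains: *how complicated can a block be if none of its representations differ by more than $\delta$?*

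Perturbation theory answers this only for short blocks. If each layer and its Jacobian differ from the identity by $O(\delta)$, the usual product estimate is $e^{O(k\delta)}$, which is of no use once $k\gg1/\delta$. That estimate sees the distance travelled and ignores the fact that the trajectory is confined. We show that confinement on a full-dimensional set of inputs forces cancellation at every scale of depth, and we determine where this effect ends. Our main contributions are as follows:

- We prove that uniform pairwise similarity implies kernel linearization for polynomial and analytic layers, with bounds that hold in every dimension and norm (Theorem 1).
- We match these bounds with explicit blocks. This gives an exact depth law for quadratic layers when $k$ is a non-integer power of $1/\delta$, and a sharp transition at $\log_2k\sim\frac12\log_2^2(1/\delta)$ (Theorem 2).
- For analytic layers and polynomially long blocks, we give a constant-depth rewiring. For $\delta$ polynomially small in the dimension, it is accurate at every input that passes a noisy similarity test (Theorem 3).
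- We show that the depth law fails without full-dimensional similarity, all-pairs similarity, or smoothness (Proposition 1).

Related work is discussed in Appendix B.

## 2 PRELIMINARIES & THEORETICAL ANALYSIS

### 2.1 PROBLEM SETUP & KERNELIZATION

**Symbol Denotation.** We equip $\mathbb R^d$ with an arbitrary norm and place a reference input at the origin. The closed ball of radius $r$ is $\Omega_r$, and $\|u\|_r=\sup_{\Omega_r}\|u\|$. Derivatives carry the operator norm. Throughout, $\delta\le1/8$ and $L=\log_2(1/\delta)$.

**Forward Formulation.** A block consists of continuous maps $f_1,\dots,f_k$, with

$$h_0(x)=x,\qquad h_l(x)=h_{l-1}(x)+f_l(h_{l-1}(x)).$$

The state may hold a whole token sequence, and $f_l$ may include attention and normalization. The *update* of the sub-block $(a,b]$ is

$$u_{a,b}=(\mathrm{id}+f_b)\circ\cdots\circ(\mathrm{id}+f_{a+1})-\mathrm{id}.$$

**Similarity.** The block is *$\delta$-similar* on a set $X$ if

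$$\|h_a(x)-h_b(x)\|\le\delta\qquad\text{for all }x\in X\text{ and }0\le a<b\le k.$$

In the Euclidean norm, this requires nearly equal lengths and a cosine similarity near one for every pair of layers.

**Layer Model.** A layer has *order* $N\ge1$ if, on $\Omega_1$, it is a sum of polynomial maps

$$f=\sum_{n\ge1}p_n,\qquad \deg p_n\le1+nN,\qquad \|p_n\|_1\le\delta^{2n-2}\quad(n\ge2).\tag{1}$$

There are two main examples.

- *Quadratic layers* have order 1, whatever their weights. SiLU and GELU satisfy $\sigma(z)z'-\sigma(-z)z'=zz'$, so every quadratic layer is a gated feed-forward layer with biases and without normalization.
- A layer is *analytic with bound $M\ge1$* if it equals its Taylor series on $\Omega_1$ and the term of degree $m$ has norm at most $M2^{-m}$ there. Grouping terms shows that it has order $\lceil2L+\log_2M\rceil$. Layers built from softmax, SiLU, GELU and stabilized normalization are real analytic, so they meet this condition for some $M$ once the unit of length is small enough.

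**Kernel Model.** Let $\varphi_n$ be the feature map of the kernel $(1+x^\top y)^n$. The *kernel degree* of a block is the least $n\ge1$ for which some matrix $A$ satisfies

$$\|h_k-A\varphi_n\|_{1/2}\le\frac{\delta}{80L}.\tag{2}$$

Deleting a $\delta$-similar block already gives error at most $\delta$, so (2) asks for a vanishing fraction of that bound. The *effective depth* is $\lceil\log_2n\rceil$.

For $n\ge2$, the effective depth is the least number of quadratic layers achieving (2), if extra zero-initialized coordinates are allowed. Indeed, $D$ such layers have degree at most $2^D$. Conversely, $D-1$ layers can write down all monomials of degree at most $2^{D-1}$, and one more layer combines them.

### 2.2 FORWARD DYNAMICS UNDER CONFINEMENT

A heuristic indicates what to expect. Apply two updates of size $\delta$ and degree about $n$, and then undo them in the same order. What remains is their commutator, which has degree about $2n$ and size at most about $n\delta^2$. Restoring the size to $\delta$ takes $1/(n\delta)$ repetitions. Doubling the degree $j$ times should therefore cost

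$$k\approx\prod_{i<j}\frac1{2^i\delta}\approx2^{Lj-j^2/2}$$

layers. At $j=L$, further doublings become cheap. The results below show that this strategy can be carried out and that, up to lower-order terms in the exponent, no confined block does better.

### 2.3 THEORETICAL RESULTS

We first bound the complexity of every similar block and then show that the bound is attained. The proofs are in Appendix C.

**Theorem 1 (Similarity Implies Kernel Linearization).** *Let the layers have order $N$, let $j\ge0$ be an integer, and assume one of the following.*

- *(U) The block is $\delta$-similar on $\Omega_1$. In this case set $K=1$.*
- *(H) The block is $\delta$-similar on at least half the volume of $\Omega_{1/2}$. In this case set $K=2(60d)^{1+2^jN}$.*

*Put $q_i=8000K^2L^3\,2^iN\delta$. Let $u$ be the update of any sub-block of $t$ layers, and suppose that*

$$E:=\max\{q_j,\ t\,q_0q_1\cdots q_j\}\le1.$$

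*Then $\|u\|_{2/3}\le3K\delta$ and $\|Du\|_{2/3}\le q_j$. Moreover, for each $n\ge1$ there is a polynomial map $P$ with*

$$\deg P\le1+(2n-1)2^jN,\qquad \|u-P\|_{2/3}\le2^{1-n}E\,\delta.\tag{3}$$

Under (U), the dimension does not appear. No stability of the dynamics is assumed: the bound on the Jacobians is a conclusion. For example, a $\delta$-similar block of $\delta^{-5/2}$ quadratic layers can travel a distance of order $\delta^{-3/2}$. Nevertheless, it is a polynomial of degree five up to error $\delta^{3/2-o(1)}$.

**Theorem 2 (Depth Law).** *Let $D(k,\delta)$ be the largest effective depth of a block of $k$ quadratic layers that is $\delta$-similar on $\Omega_1$, over all dimensions and norms. Let $\delta\to0$ with $\alpha$ or $\kappa$ fixed.*

1. *If $k=\lfloor\delta^{-\alpha}\rfloor$ and $\alpha>0$ is not an integer, then eventually the largest kernel degree is exactly $2^{\lfloor\alpha\rfloor}+1$, and*
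$$D(k,\delta)=\lceil\alpha\rceil.$$
2. *If $k=\lfloor2^{\kappa L^2}\rfloor$ and $0<\kappa<1/2$, then*
$$D(k,\delta)=\big(1-\sqrt{1-2\kappa}+o(1)\big)L.$$
3. *If $k=\lfloor2^{\kappa L^2}\rfloor$ and $\kappa>1/2$, then*
$$D(k,\delta)=2^{(\kappa-1/2+o(1))L^2}.$$

*Parts 2 and 3 also hold for the class of analytic layers with any fixed bound $M$.*

Without similarity, $k$ quadratic layers can have effective depth $k$. With it, each additional unit of depth initially multiplies the required length by $1/\delta$. Beyond the threshold, each unit only adds about $2^{L^2/2}$ layers. The extremal blocks use the $\ell_\infty$ norm. Dimension four suffices in part 1, while the dimension grows in parts 2 and 3.

## 3 PARALLEL REWIRING

The kernel space in Theorem 1 has dimension $\binom{d+\deg P}{d}$, which can be large, and $P$ depends on the ball. We now give a replacement that uses only the original layers and is the same for all inputs.

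### 3.1 MULTILEVEL SWEEPS

Algorithm 1 keeps a guess $y_l$ for the output of each residual branch and improves all guesses in parallel. Its *depth* is the number of rounds of branch evaluations, which is $10\cdot2^t$. Each round evaluates every branch once, and all other operations are fixed sums.

**Algorithm 1: Parallel Rewiring**

```
Require: layers f_1..f_k, input x, integers B and t with B^t ≥ k.

procedure Sweep(t, sub-block I, base point z)
    if t = 0:  y_l ← f_l(z), where I = {l}
    else:
        split I into at most B consecutive parts I_s of length ≤ B^(t−1)
        z_s ← z + sum of the y_l with l in I preceding I_s, for all s
        in parallel over s: run Sweep(t−1, I_s, z_s) twice

y_1, ..., y_k ← 0
run Sweep(t, {1..k}, x) ten times
return x + y_1 + ... + y_k
```

### 3.2 SIMILARITY TEST

**Theorem 3 (Certified Rewiring).** *For all $\alpha,M\ge1$ there is a constant $C$ with the following property. Suppose that $\delta\le(2d)^{-C}$ and $k\le\delta^{-\alpha}$. Run Algorithm 1 with $t=\lceil16\alpha\rceil$ and a suitable $B$ depending only on $\delta$, so that its depth is $2^{O(\alpha)}$. Then its output is within $\delta^2$ of $h_k(x)$ at every input $x$ such that*

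- *the layers are analytic with bound $M$ around $x$, and*
- *the block is $\delta$-similar on at least half the volume of the ball of radius $\sqrt\delta$ around $x$.*

*If the block is $\delta$-similar on the entire ball of radius $2\sqrt\delta$, then $\delta\le2^{-C}$ suffices in every dimension.*

The volume condition can be tested by forward passes. Draw $n$ independent uniform perturbations of $x$, and accept if the block is $\delta$-similar at all of them. An input that violates the condition is accepted with probability at most $2^{-n}$.

## 4 ABLATION OF THE ASSUMPTIONS

For $k=\delta^{-\alpha}$, Theorem 1 under (U) gives effective depth $O_\alpha(1)$ for quadratic layers and $O_{\alpha,M}(\log L)$ for analytic layers. Each weakening below permits effective depth polynomial in $1/\delta$ when $\alpha>1$.

**Proposition 1 (Necessity of the Assumptions).** *Let $L$ be an integer and use the $\ell_\infty$ norm. There are blocks of $k$ layers with the following properties.*

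- *(a) The layers are quadratic with coefficients at most 2 in absolute value, and the block is $2\delta$-similar on a line segment. Its effective depth is at least $k/(L+1)-O(1)$, even when the error is measured only on that segment.*
- *(b) The layers are analytic with an absolute bound. On $\Omega_1$, adjacent representations are within $\delta$, and so are the first and last. The effective depth is at least $\Omega(k\delta)-O(1)$.*
- *(c) The maps $f_l$ are 16-Lipschitz and the block is $\delta$-similar on all of $\mathbb R^d$. The effective depth is at least $2k$.*

In (a), the block computes in a direction that the data do not occupy, which is why the test in Theorem 3 perturbs the input. Part (b) bears on selection rules that, like the one in KDP, compare only the two ends of a block.

## 5 CONCLUSION

For polynomial and analytic layers, similarity implies redundancy in depth when it holds between all pairs of layers on a ball of inputs. Theorem 2 gives the worst-case rate and the length at which it changes.

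The results are asymptotic, and their constants do not certify the similarity levels observed in present language models. They bound kernel degree and sequential depth. In particular, Algorithm 1 increases total work by a constant factor. We assume closeness of the representations themselves, which high CKA does not guarantee. Determining the smallest width of a constant-depth replacement remains open.

## REFERENCES

A. Agrachev and A. Sarychev. Navier–Stokes equations: controllability by means of low modes forcing. *Journal of Mathematical Fluid Mechanics*, 7, 2005.

Anonymous. KDP: Simplifying representation dynamics in kernel space. Manuscript under review, n.d.

P. Bartlett, S. Evans, and P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21(1), 1992.

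Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. In *STOC*, 2014.

M. Davari, S. Horoi, A. Natik, G. Lajoie, G. Wolf, and E. Belilovsky. Reliability of CKA as a similarity measure in deep learning. In *ICLR*, 2023.

R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson, and S. Linderman. Predictability enables parallelization of nonlinear state space models. In *NeurIPS*, 2025.

A. Gromov, K. Tirumala, H. Shapourian, P. Glorioso, and D. Roberts. The unreasonable ineffectiveness of the deeper layers. In *ICLR*, 2025.

S. Günther, L. Ruthotto, J. Schroder, E. Cyr, and N. Gauger. Layer-parallel training of deep residual neural networks. *SIAM Journal on Mathematics of Data Science*, 2(1), 2020.

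F. Jean. Complexity of nonholonomic motion planning. *International Journal of Control*, 74(8), 2001.

J. Kim and K. Lim. Functional depth is learned: isolating the computation that layers produce only together. arXiv:2611.27911, 2026.

J.-L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps "pararéel". *Comptes Rendus de l'Académie des Sciences, Série I*, 332, 2001.

X. Men et al. ShortGPT: Layers in large language models are more redundant than you expect. arXiv:2403.03853, 2024.

T. Nguyen, M. Raghu, and S. Kornblith. Do wide and deep networks learn the same things? In *ICLR*, 2021.

S. Salfati. Variance is not importance: structural analysis of Transformer compressibility across model scales. arXiv:2604.20682, 2026.

## APPENDIX

## A PRELIMINARIES

**Derivatives of Polynomials.** Let $p$ be a real polynomial of degree at most $n$ with $|p|\le1$ on $[-1,1]$. Bernstein's inequalities (DeVore & Lorentz, 1993, Chapter 4) give $|p'(0)|\le n$ and

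$$|p(z)|\le\big(|z|+\sqrt{|z|^2+1}\big)^n\le e^{n|z|}\qquad(z\in\mathbb C).$$

Cauchy's estimate on $|z|=m/n$ then gives $|p^{(m)}(0)|\le m!\,(en/m)^m$.

Let $P$ be a polynomial map of degree at most $n$. Apply this bound to $s\mapsto\lambda(P(x+s\tau y))$, where $x\in\Omega_{r-\tau}$, $y$ is a unit vector and $\lambda$ is a unit functional. By polarization, the norm of a symmetric $m$-linear map is at most $m^m/m!$ times its norm on the diagonal. Hence

$$\|D^mP\|_{r-\tau}\le(en/\tau)^m\|P\|_r.\tag{4}$$

**Remez Inequality.** For a convex body $V\subset\mathbb R^d$, a measurable $X\subset V$ and a real polynomial $p$ of degree at most $n$, one has $\sup_V|p|\le(4d\operatorname{vol}V/\operatorname{vol}X)^n\sup_X|p|$ (Brudnyi & Ganzburg, 1973). The growth bound above gives $\|P\|_1\le e^{2n}\|P\|_{1/2}$. So if $X$ fills at least half of $\Omega_{1/2}$, then

$$\|P\|_1\le(60d)^n\sup_X\|P\|.\tag{5}$$

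**A Differentiation Rule.** Fix an integer $p\ge1$. On polynomials of degree at most $p$, with the supremum norm on $[-1,1]$, the functional $Q\mapsto Q'(0)$ has norm at most $p$. By duality and Carathéodory's theorem, it equals $\sum_\nu w_\nu Q(z_\nu)$ for at most $p+2$ nodes $z_\nu\in[-1,1]$, with $\sum_\nu|w_\nu|\le p$. Taylor's theorem then gives

$$\Big|\sum_\nu w_\nu\sin(\psi+z_\nu y)-y\cos\psi\Big|\le\frac1{p!}\qquad(\psi\in\mathbb R,\ |y|\le1).\tag{6}$$

## B RELATED WORK

**Similarity and Redundancy.** Nguyen et al. (2021) identified blocks of mutually similar layers in trained networks. Salfati (2026) reports that linear replacement succeeds for a single Transformer block and degrades over several. Davari et al. (2023) show that CKA can be altered with little change in function. Bartlett et al. (2018) represent broad classes of smooth bi-Lipschitz maps by compositions of near-identity maps, so small individual steps do not imply simplicity. We are not aware of an earlier bound that exploits confinement of all partial compositions.

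**Computation by Commutators.** Lemma 1 is the register construction of Ben-Or & Cleve (1992), repeated to compensate for small amplitudes. Using memory with arbitrary initial content is the idea behind catalytic computation (Buhrman et al., 2014). Producing high frequencies through Lie brackets is familiar in control theory (Agrachev & Sarychev, 2005), as is the cost of moving inside a thin tube (Jean, 2001). Our contributions are the converse for all confined blocks, and a construction efficient enough to match its leading constant.

**Parallel Evaluation.** Algorithm 1 is a multilevel parareal iteration with the identity as coarse solver (Lions et al., 2001; Günther et al., 2020). Gonzalez et al. (2025) derive parallel convergence from assumed control of Jacobian products. Theorem 1 supplies control of those products from the representations.

## C PROOF

### C.1 Proof of Theorem 1

The proof uses majorant series. We split each update into a polynomial head and a small tail, and compose sub-blocks in pairs. Each composition roughly doubles the tail, while similarity keeps the head from growing. When the tail approaches size $\delta$, we move its first term into the head.

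**Parameters.** For $0\le i\le j$, set

$$\xi=\frac1{8L},\qquad\tau=\frac1{8L^2},\qquad\beta_i=\frac{2e\,2^iN}{\tau},\qquad T_i=\frac{\xi}{2K\beta_i\delta}.$$

We have $T_iq_i=8000K/(256e)$ and $q_j\le1$. Consequently,

$$4eK/q_i\le T_i\le2^L,\qquad3K\delta\le\tau,\qquad j+1\le L.\tag{7}$$

Within stage $i$, write $\beta=\beta_i$ and $T=T_i$. For $0<S\le T^2$, define the weights

$$\omega_{2m}(S)=S^m,\qquad\omega_{2m+1}(S)=TS^m.$$

They satisfy $\omega_{n+n'}\le\omega_n\omega_{n'}$. Equality holds unless both indices are odd, in which case the ratio is $S/T^2$.

Call an update $u$ *$(i,S,r)$-controlled* if $u=\sum_{n\ge1}u_n$ on $\Omega_r$, where the $u_n$ are polynomial maps with

$$\deg u_n\le1+n2^iN,\qquad\beta\sum_{n\ge2}\omega_n(S)\|u_n\|_r\le\xi.\tag{8}$$

This property persists when $S$ or $r$ decreases. It places no bound on the size of the head $u_1$.

**Step 1: Similarity bounds the head.** Suppose that $u=u_{a,b}$ is $(i,S,r)$-controlled, with $S\ge2KT$ and $3/4\le r\le7/8$. By (8),

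$$\sum_{n\ge2}\|u_n\|_r\le\frac{\xi}{\beta S}=\frac{2KT\delta}{S}\le\delta.\tag{9}$$

We claim that

$$\|u_1\|_r\le2K\delta,\qquad\text{equivalently}\qquad\beta T\|u_1\|_r\le\xi.\tag{10}$$

Assume (U) and take $y\in\Omega_r$. The continuous map $x\mapsto y-(h_a(x)-x)$ sends the closed $\delta$-ball around $y$ into itself. By Brouwer's theorem, $y=h_a(x)$ for some $x\in\Omega_1$. Thus $\|u(y)\|=\|h_b(x)-h_a(x)\|\le\delta$, and (9) gives (10).

Assume (H), and let $X\subset\Omega_{1/2}$ be the set of inputs where the block is $\delta$-similar. For $x\in X$, (9) gives $\|u_1(h_a(x))\|\le2\delta$. The segment from $x$ to $h_a(x)$ lies in $\Omega_{5/8}\subset\Omega_{r-\tau}$. By (4), $\|u_1(x)\|\le2\delta+\beta\delta\|u_1\|_r$. Now (5) yields

$$\|u_1\|_r\le\tfrac K2\big(2\delta+\beta\delta\|u_1\|_r\big).$$

Since $K\beta\delta=\xi/(2T)\le1$, this proves (10).

In both cases, $\|u\|_r\le3K\delta\le\tau$.

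**Step 2: Composition.** Let $u$ and $v$ be the updates of consecutive sub-blocks, both satisfying the assumptions of Step 1. We show that their combined update $w=u+v\circ(\mathrm{id}+u)$ is $(i,\ Se^{-8\xi}/2,\ r-\tau)$-controlled.

For $x\in\Omega_{r-\tau}$ we have $x+u(x)\in\Omega_r$. Expanding each polynomial $v_n$ gives

$$v(x+u(x))=\sum_{n\ge1}\sum_{m\ge0}\ \sum_{n_1,\dots,n_m\ge1}\frac1{m!}D^mv_n(x)\big[u_{n_1}(x),\dots,u_{n_m}(x)\big].$$

Give the displayed term the index $g=n+n_1+\dots+n_m$. Differentiating $m$ times lowers the degree by $m$, so the term has degree at most $1+g2^iN$. By (4), its norm on $\Omega_{r-\tau}$ is at most

$$\frac{(n\beta)^m}{m!}\,\|v_n\|_r\prod_{s=1}^m\|u_{n_s}\|_r.$$

Let $w_g$ be $u_g$ plus the finitely many terms of index $g$. In particular, $w_1=u_1+v_1$.

Put $S_1=Se^{-6\xi}$. By (8) and (10), $\beta\sum_{n\ge1}\omega_n(S_1)\|u_n\|_r\le2\xi$. Submultiplicativity of the weights gives

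$$\beta\sum_{g\ge2}\omega_g(S_1)\|w_g\|_{r-\tau}\le\xi+\beta T\|v_1\|_r(e^{2\xi}-1)+\beta\sum_{n\ge2}\omega_n(S_1)e^{2\xi n}\|v_n\|_r.$$

For $n\ge2$ we have $n\le3\lfloor n/2\rfloor$, so $\omega_n(S_1)e^{2\xi n}\le\omega_n(S)$. The right side is therefore at most $\xi(1+e^{2\xi})\le2\xi e^{2\xi}$. This estimate also justifies rearranging the series.

Finally, multiplying $S_1$ by $e^{-2\xi}/2$ multiplies every weight of index at least 2 by at most $e^{-2\xi}/2$. This proves the claim.

**Step 3: Regrouping.** Suppose that $i<j$ and that $u$ is $(i,S,r)$-controlled with $S\ge T_i$. Then $\omega_n(S)\ge T_i^{\lceil n/2\rceil}$. Set $u'_n=u_{2n-1}+u_{2n}$, which has degree at most $1+n2^{i+1}N$. Since $\beta_{i+1}=2\beta_i$ and $T_{i+1}=T_i/2$,

$$\beta_{i+1}\sum_{n\ge2}T_{i+1}^n\|u'_n\|_r\le\frac{\beta_i}2\sum_{n\ge3}T_i^{\lceil n/2\rceil}\|u_n\|_r\le\xi.$$

Hence $u$ is $(i+1,T_{i+1}^2,r)$-controlled.

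**Step 4: Induction on length.** A single layer is $(0,T_0^2,7/8)$-controlled. Indeed, (1) and $T_0\le1/\delta$ give

$$\beta_0\sum_{n\ge2}T_0^n\delta^{2n-2}\le2\beta_0T_0\delta\le\xi.$$

Stage $i$ starts with $S=T_i^2$ and applies Step 2 a total of $m_i=\lfloor\log_2(T_i/(2eK))\rfloor$ times. Each application doubles the length up to which all sub-blocks are controlled. By (7), $m_i\le L$ and $2^{m_i}\ge1/q_i$. After $m\le m_i$ applications,

$$S=T_i^2\,2^{-m}e^{-8\xi m}\ge T_i^2\,2^{-m}/e\ge2KT_i.\tag{11}$$

There are at most $(j+1)L\le L^2$ applications in all, so the radius stays at least $3/4$. The assumptions of Steps 1 and 2 thus hold throughout, and Step 3 starts the next stage.

**Step 5: Conclusion.** Stage $j$ starts with all lengths up to $k_j=\prod_{i<j}2^{m_i}\ge(q_0\cdots q_{j-1})^{-1}$ controlled. Let $m\ge0$ be least with $t\le2^mk_j$. Since $E\le1$, we have $m\le m_j$. Also $2^m\le\max\{1,2t/k_j\}$. By (7) and (11), our update $u$ is $(j,S,r)$-controlled with $r\ge3/4$ and

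$$\frac{\xi}{\beta_jS}\le\frac{2eK\delta\,2^m}{T_j}\le2^{m-1}q_j\delta\le E\delta.$$

Take $P=u_1+\dots+u_{2n-1}$. Every omitted term has weight at least $S^n\ge2^{n-1}S$, which proves (3).

Step 1 gives $\|u\|_r\le3K\delta$. Finally, $r-\tau>2/3$ and $n/\omega_n(S)\le2/T_j$ for all $n\ge1$. By (4), (8) and (10), the differentiated series converges uniformly and

$$\|Du\|_{2/3}\le\beta_j\sum_{n\ge1}n\|u_n\|_r\le4\xi/T_j\le q_j.\qquad\square$$

### C.2 Extremal Blocks

We use the $\ell_\infty$ norm and call a block of quadratic layers a *program*. A program has *drift* $\Delta$ if, from every starting point of norm at most $2-\Delta$, all its states remain within $\Delta$ of that point. A program with drift $\Delta\le1$ is $2\Delta$-similar on $\Omega_1$.

Drifts add in the following sense. Suppose that a program consists of consecutive calls to programs of drift $\Delta$. Suppose also that, from every start of norm at most $2-\Delta-\Delta'$, the states between calls remain within $\Delta'$ of the start. Then the whole program has drift $\Delta+\Delta'$.

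Fix a positive integer $R$, put $\gamma=1/R$, and reserve three scratch coordinates. Their initial values are arbitrary.

**Lemma 1 (Products).** *Let $x$ be a non-scratch coordinate. Let the source $r$ be a scratch coordinate or the constant 1. Let the destination be a different scratch coordinate, or a set of non-scratch coordinates not containing $x$. For $0\le m\le2^j$ and $|c|\le\gamma$, there is a program with $(4R)^j$ layers and drift $4\gamma(j+1)$ whose only effect is to add $c(x/2)^mr$ to each destination coordinate.*

*Proof.* For $j=0$, one layer suffices. For $j\ge1$, write $m=m_1+m_2$ with $m_1,m_2\le2^{j-1}$. Put $g=\gamma(x/2)^{m_1}$ and $g'=c(x/2)^{m_2}$. Choose a scratch coordinate $r'$ different from the source and destination, and make four calls of level $j-1$:

$$r'\mathrel{+}=gr,\qquad\text{destination}\mathrel{+}=g'r',\qquad r'\mathrel{-}=gr,\qquad\text{destination}\mathrel{-}=g'r'.$$

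Their only effect is to add $gg'r$ to the destination. Repeating them $R$ times gives the required update.

Between calls, $r'$ has moved by at most $2\gamma$. The destination has received at most $R$ copies of $gg'r$ and at most one uncancelled term, equal to $g'$ times the initial value of $r'$. It has therefore moved by at most $4\gamma$, and the drift bound follows. $\square$

Lemma 1 pays a factor $4R$ per doubling. The next lemma pays about $R/2^i$ for the $i$-th doubling, which yields the constant $1/2$ in the threshold. For a set $I$ of coordinates, let $s_I$ be their sum.

**Lemma 2 (Frequency Doubling).** *Let $R=2^\ell$ with $\ell$ a sufficiently large integer, and let $J=\ell+4$. For $0\le i\le J$ and $\theta\in\mathbb R$, there are a polynomial $g_{i,\theta}$ in $2^i$ variables and a number $\Delta_i\le7\gamma J$ such that*

$$|g_{i,\theta}(x_I)-\cos(s_I+\theta)|\le1/10\qquad\text{whenever }\|x_I\|\le2-\Delta_i.$$

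*For disjoint sets $I,Z$ of non-scratch coordinates with $|I|=2^i$, and for $|c|\le\gamma$, there is a program $C_i(I,Z,c,\theta)$ whose only effect is to add $c\,g_{i,\theta}(x_I)$ to each coordinate of $Z$. It has drift $\Delta_i$, and its length is at most*

$$2^{\sum_{i'<i}\max\{\ell-i',0\}+O(\ell\log\ell)}.\tag{12}$$

*Proof.* Set

$$p=4J^2,\qquad\varepsilon_i=(6pR)^i2^{-p},\qquad\Delta_i=\gamma\big(12+4\lceil\log_2p\rceil+6i\big).$$

For large $\ell$ and $i\le J$, we have $1/p!\le\varepsilon_i\le1/10$ and $\Delta_i\le7\gamma J$. We prove the lemma by induction, with error $\varepsilon_i$.

*Base case.* Let $g_{0,\theta}$ be the Taylor polynomial of $\cos(x+\theta)$ of degree $p$. Its error on $[-2,2]$ is at most $2^{p+1}/(p+1)!\le\varepsilon_0$. The coefficient of $(x/2)^m$ has magnitude at most $2^m/m!\le2$. Two calls to Lemma 1, with source 1, therefore suffice for each monomial. Between calls, $Z$ has moved by at most $e^2\gamma\le8\gamma$, which gives drift $\Delta_0$. The length is at most $2(p+1)(4R)^{\lceil\log_2p\rceil}=2^{O(\ell\log\ell)}$.

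*Inductive step.* Split $I$ into halves $I',I''$ of size $2^i$, with sums $s',s''$. Then

$$\cos(s'+s''+\theta)=\cos s'\cos(s''+\theta)+\cos(s'+\tfrac\pi2)\cos(s''+\theta-\tfrac\pi2).$$

It suffices to approximate each product $\cos(s'+\theta')\cos(s''+\theta'')$ to error $\varepsilon_{i+1}/2$.

Put $\lambda=\min\{\gamma,2^{-i}\}$ and $\eta=2^i\lambda\le1$, so that $1/\eta=2^{\max\{\ell-i,0\}}$. Take the nodes and weights from (6). A *pass* makes the following three calls for each $\nu$:

$$C_i(I',I'',\lambda z_\nu,\theta'),\qquad C_i(I'',Z,cw_\nu/p,\theta''-\tfrac\pi2),\qquad C_i(I',I'',-\lambda z_\nu,\theta').$$

The third call exactly undoes the first. The only effect of $p/\eta$ passes is thus to add $cG$ to $Z$, where

$$G=\frac1\eta\sum_\nu w_\nu\,g_{i,\theta''-\pi/2}\big(x_{I''}+\lambda z_\nu\,g_{i,\theta'}(x_{I'})\mathbf 1\big).$$

This polynomial does not depend on $c$.

Suppose that $\|x_I\|\le2-\Delta_{i+1}$. Each shift is at most $2\gamma$, so the inductive error bound applies at the shifted point. The factor multiplying $w_\nu$ is then within $\varepsilon_i+\eta\varepsilon_i\le2\varepsilon_i$ of

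$$\sin\big(s''+\theta''+z_\nu\eta\cos(s'+\theta')\big).$$

By (6), $G$ differs from the desired product by at most $(2p\varepsilon_i+1/p!)/\eta\le3pR\varepsilon_i=\varepsilon_{i+1}/2$. Let $g_{i+1,\theta}$ be the sum of the two polynomials $G$.

Between calls, $I''$ has moved by at most $2\gamma$. The completed passes have moved $Z$ by at most $4\gamma$, because $|G|\le2$ for both products. An incomplete pass adds at most $2\gamma\sum_\nu|w_\nu|/p\le2\gamma$. The drift is therefore $\Delta_i+6\gamma=\Delta_{i+1}$. The length is multiplied by at most $6p(p+2)/\eta$, which gives (12). $\square$

**Lemma 3 (Oscillation).** *Let $s_0,\dots,s_n$ be continuous functions on an interval, with $n\ge1$. Suppose that the range of $s_0$ contains $[-2\pi,2\pi]$ and that $|s_m-16\cos s_{m-1}|\le1.6$ for $1\le m\le n$. Then there are $4^n+1$ successive points at which $s_n$ alternates in sign and has magnitude at least 14.*

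*Proof.* Whenever $s_{m-1}$ crosses $[-2\pi,2\pi]$, it takes the values $-2\pi,-\pi,0,\pi,2\pi$ in this order or its reverse. At those five points, $s_m$ alternates in sign with magnitude at least 14. So each crossing by $s_{m-1}$ contains four crossings by $s_m$, and the claim follows by induction. $\square$

### C.3 Proof of Theorem 2

Blocks can be padded with zero layers, so a lower bound at one length holds at all greater lengths.

**Part 1.** Let $j=\lfloor\alpha\rfloor$. Theorem 1 with $N=K=n=1$ gives degree $2^j+1$ and

$$E\le\delta^{j+1-\alpha}L^{O_\alpha(1)}\le\frac1{80L}$$

for small $\delta$.

For the lower bound, use Lemma 1 with $R=\lceil8(j+1)/\delta\rceil$, $m=2^j$ and $c=\gamma$, taking scratch coordinates as source and destination. The resulting block is $\delta$-similar on $\Omega_1\subset\mathbb R^4$ and has $O_j(\delta^{-j})\le k$ layers. Its update is $\gamma$ times a fixed polynomial of degree $2^j+1$. On $\Omega_{1/2}$, its distance from the polynomials of degree at most $2^j$ is therefore at least $c_j\delta$ for some $c_j>0$. This eventually exceeds $\delta/(80L)$.

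**Upper bounds in parts 2 and 3.** Both layer classes have $N=O(L)$. For $j\le L$,

$$-\log_2(q_0\cdots q_j)=Lj-j^2/2+O(L\log L).\tag{13}$$

For $\kappa<1/2$, let $\rho=1-\sqrt{1-2\kappa}$, which solves $\rho-\rho^2/2=\kappa$. Fix $\rho'\in(\rho,1)$ and take $j=\lfloor\rho'L\rfloor$. By (13), $E\le1/(80L)$ for small $\delta$. Theorem 1 gives effective depth at most $j+O(\log L)$. Letting $\rho'\downarrow\rho$ proves the upper bound in part 2.

For $\kappa>1/2$, take the largest $j$ with $q_j\le1$, so that $j=L-O(\log L)$. By (13), we can split the block into $m=2^{(\kappa-1/2+o(1))L^2}$ sub-blocks that each have $E\le1$. Each of these sub-block maps is 2-Lipschitz on $\Omega_{2/3}$. Replace each one using (3), with $n=m+1+\lceil\log_2(80L)\rceil$.

By induction over the sub-blocks, the approximate trajectories from $\Omega_{1/2}$ stay in $\Omega_{1/2+2\delta}\subset\Omega_{2/3}$, and their error is at most $2^{m+1-n}\delta\le\delta/(80L)$. The composed polynomial has degree at most $(2n2^jN)^m$. The effective depth is thus $O(mL^2)$, as required.

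**Lower bounds in parts 2 and 3.** In Lemma 2, take $\ell=\lceil L+\log_2(20L)\rceil$. For small $\delta$,

$$\gamma>\frac{\delta}{40L},\qquad8\gamma J\le\frac\delta2.$$

Every layer adds to each coordinate at most one monomial, with coefficient at most $\gamma$ in magnitude. The layers therefore belong to both classes.

For part 2, fix $\rho'\in(0,\rho)$, take $j=\lfloor\rho'L\rfloor$, and use $C_j(I,Z,\gamma,0)$. This block is $\delta$-similar on $\Omega_1$, and by (12) it has at most $k$ layers. Consider the inputs with $x_I=t\mathbf 1$, $|t|\le1/2$, and all other coordinates zero. The output in $Z$ is within $\gamma/10$ of $\gamma\cos(2^jt)$.

The tolerance in (2) is less than $\gamma/2$. Any polynomial satisfying (2) must therefore change sign at least $2^j/\pi-2$ times on this segment. The effective depth is at least $j-O(1)$. Now let $\rho'\uparrow\rho$.

For part 3, let $k_*=2^{L^2/2+O(L\log L)}$ bound the length of $C_J$, and put $n=\lfloor k/k_*\rfloor$. Take disjoint sets $I_0,\dots,I_n$, each of size $2^J=16/\gamma$. Run

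$$C_J(I_{m-1},I_m,\gamma,0)\qquad\text{for }m=1,\dots,n.$$

Each set is the destination of at most one of these calls, so between calls every coordinate has moved by at most $2\gamma$. The drift is at most $8\gamma J$, and the block is $\delta$-similar on $\Omega_1$.

Start from $x_{I_0}=t\mathbf 1$, $|t|\le1/2$, with all other coordinates zero. The final sums $s_{I_0},\dots,s_{I_n}$ satisfy Lemma 3. Each coordinate of $I_n$ equals $\gamma s_{I_n}/16$, so it alternates in sign $4^n$ times with magnitude at least $7\gamma/8$. The kernel degree is at least $4^n$, and the effective depth is at least $2n=2^{(\kappa-1/2+o(1))L^2}$. $\square$

### C.4 Proof of Theorem 3

**Rescaling.** Move $x$ to the origin and divide lengths by $2\sqrt\delta$. Algorithm 1 commutes with this change of coordinates. The test ball becomes $\Omega_{1/2}$, and the similarity parameter becomes $\tilde\delta=\sqrt\delta/2$.

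The Taylor term of degree $m$ of a rescaled layer has norm at most $\frac M2(2\tilde\delta)^{m-1}$ on $\Omega_1$. For $n\ge2$ and small $\delta$, the terms of degree greater than $1+3(n-1)$ thus have total norm at most $M(2\tilde\delta)^{3n-2}\le\tilde\delta^{2n-2}$. The rescaled layers have order 3.

Apply Theorem 1 under (H), with parameter $\tilde\delta$ and $j=\lceil4\alpha\rceil$. Here $K$ is polynomial in $d$, so a sufficiently large $C$ ensures that $q_j\le q:=\tilde\delta^{1/2}$. Since $k\le\tilde\delta^{-2\alpha}$, we have $E\le1$. Every sub-block update therefore satisfies

$$\|u\|_{2/3}\le q,\qquad\|Du\|_{2/3}\le q.\tag{14}$$

If similarity holds on the ball of radius $2\sqrt\delta$, then (U) gives (14) with no condition on $d$.

Set $B=\lfloor1/(4\sqrt q)\rfloor$. For small $\delta$ we have $B\ge\tilde\delta^{-1/8}$, so $B^{\lceil16\alpha\rceil}\ge k$.

**Contraction.** For a sub-block $(a,b]$ with base point $z$, define the error of the current guesses by

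$$\epsilon=\max_{a<l\le b}\Big\|\sum_{a<i\le l}y_i-u_{a,l}(z)\Big\|.$$

We claim that if $\|z\|+4^t(\epsilon+q)\le2/3$, then a sweep of level $t$ leaves error at most $\sqrt q\,\epsilon$. A sweep of level zero is exact.

For $t\ge1$, let part $s$ begin after layer $a_s$, and let $z_s^*=z+u_{a,a_s}(z)$ be its true base point. Then $\|z_s-z_s^*\|\le\epsilon$, and

$$u_{a,l}(z)=u_{a,a_s}(z)+u_{a_s,l}(z_s^*)\qquad(l>a_s).\tag{15}$$

The guesses in part $s$ thus have error at most $2\epsilon$ relative to $z_s^*$. By (14), their error relative to $z_s$ is at most $3\epsilon$. The induction hypothesis applies, because

$$\|z_s\|+4^{t-1}(3\epsilon+q)\le\|z\|+q+\epsilon+4^{t-1}(3\epsilon+q)\le\|z\|+4^t(\epsilon+q).$$

Two sweeps leave error at most $3q\epsilon$ relative to $z_s$, and hence at most $4q\epsilon$ relative to $z_s^*$. Summing over the parts by (15) gives error at most $4Bq\epsilon\le\sqrt q\,\epsilon$. This proves the claim.

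**Final error.** Initially $z=0$ and $\epsilon\le q$, so the claim applies when $C$ is large. Ten sweeps leave error at most $q^6=\tilde\delta^3$. In the original units, this is $2\sqrt\delta\,\tilde\delta^3=\delta^2/4$. $\square$

### C.5 Proof of Proposition 1

**(a)** Use coordinates $(x,y)$ and the segment $y=0$, $|x|\le1$. The first layer adds $\delta x$ to $y$. Then repeat the following $n$ times: one layer $y\mapsto2y^2-\delta^2$, followed by $L$ layers $y\mapsto2y$.

Each repetition sends $\delta\cos\theta$ to $\delta\cos2\theta$, and $|y|\le\delta$ throughout. After $1+n(L+1)$ layers, $y=\delta\cos(2^n\arccos x)$. This has at least $\lfloor2^n/3\rfloor$ alternating extrema in $[-1/2,1/2]$, so the effective depth is at least $n-O(1)$.

**(b)** Use coordinates $y_0,\dots,y_n,z$. Add $16y_0$ to $y_1$, and then add $16\cos y_{m-1}$ to $y_m$ for $m=2,\dots,n$. Split each addition into $16/\delta$ equal layers. Add $\delta\cos y_n$ to $z$, and undo the earlier additions in reverse order.

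On $\Omega_1$, every step has size at most $\delta$, and so does the total update. The length is $32n/\delta+1$. On the $y_0$-axis, Lemma 3 applied to $y_1,\dots,y_n,16\cos y_n$ gives $4^n$ sign alternations of the output, with magnitude at least $7\delta/8$. The effective depth is at least $2n$.

**(c)** Let layer $l$ add $\delta\cos(16y_{l-1}/\delta)$ to $y_l$. Each coordinate moves at most once, by at most $\delta$, so the block is $\delta$-similar everywhere. On the $y_0$-axis, the final values $16y_l/\delta$ satisfy Lemma 3. The kernel degree is therefore at least $4^k$. $\square$
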